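\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Subadditivity Beyond Binary Labels and \\ the Information Lost at Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In 2019, Abbe and Boix-Adser\`a \cite{AB19} proved that the Chi-squared mutual information in binary spin synchronization is subadditive over the paths of a series-parallel graph, and observed that this fails over larger groups. With $k$ labels there is also a new effect: on a path with isotropic channels, each interior vertex divides the information by $k-1$. Percolation bounds treat the edges one at a time and miss this loss. We ask whether it survives in graphs with cycles.

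We show that it does, for channels whose likelihood ratios lie in a fixed interval $[1/R,R]$. On every finite graph and over every finite group, a path subadditivity bound holds with Kesten--Stigum edge weights and a correction at each vertex. The correction is exponential in the total Chi-squared strength of the incident edges, with constants depending only on $R$.

When these channels are also symmetric and isotropic, we determine the worst-case threshold to first order as $k\to\infty$. Information decays exponentially on every graph in which the Shannon informations of the edges at each vertex sum to at most $(1-\delta)\log k$, whereas $(1+\delta)\log k$ permits reconstruction on regular trees. The corresponding guarantee from information percolation requires these sums to be bounded by a constant.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Group synchronization model}

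Let $\Gamma$ be a group of finite order $k\ge2$, and let $G=(V,E)$ be a finite graph without loops. Parallel edges are allowed, and each edge has a fixed orientation. The vertices carry independent uniform labels $X_v\in\Gamma$. On each edge $e=(i,j)$ we observe the output $Y_e$ of a channel $Q_e$ with input $X_iX_j^{-1}$. The observations are independent given the labels, and the output alphabets are finite. This is the group synchronization model of \cite{AMMSS}. For $k=2$ it is the spin synchronization model of \cite{AB19}.

We write $\av{\phi}$ for the average of a function $\phi$ over $\Gamma$, and use natural logarithms. Let $q_e(y)=\av{Q_e(y|\cdot)}$ be the law of $Y_e$, and set
\[
L_e(y|z)=\frac{Q_e(y|z)}{q_e(y)},\qquad
K_e(z,z')=\sum_y q_e(y)\,(L_e(y|z)-1)(L_e(y|z')-1).
\]
The operator $\phi\mapsto\av{K_e(z,\cdot)\phi}$ is positive semidefinite and annihilates constants. We attach three numbers to the edge:
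\[
\lambda_e=\text{the top eigenvalue of this operator},\qquad
\chi_e=\max_z K_e(z,z),\qquad
\iota_e=I_{KL}(X_i;X_j\mid Y_e).
\]
The first is the squared maximal correlation between input and output, which is the weight in the Kesten--Stigum bound \cite{KS}. The sums of these numbers over the edges at a vertex $v$ are denoted $\lambda(v)$, $\chi(v)$ and $\iota(v)$.

\begin{definition}
Let $R\ge2$. The channel $Q_e$ is
\begin{itemize}
\item \emph{$R$-bounded} if $1/R\le L_e\le R$;
\item \emph{symmetric} if for all $a,b\in\Gamma$ some permutation $\pi$ of the outputs satisfies $Q_e(\pi y|azb)=Q_e(y|z)$ for all $y,z$;
\item \emph{isotropic} if $K_e(z,z')=\lambda_e(k\one\{z=z'\}-1)$, in which case $\chi_e=(k-1)\lambda_e=I_2(X_i;X_j\mid Y_e)$.
\end{itemize}
\end{definition}

Here $I_2$ is the Chi-squared mutual information. Additive noise on an abelian group is always symmetric. The Potts channel, which outputs its input with probability $\theta$ and a uniform element otherwise, is symmetric and isotropic.

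Given $W\subset V$ and $u\notin W$, we measure what $X_W$ and $Y$ reveal about $X_u$ by
\[
M(u,W)=\max_{\av f=0,\ \av{f^2}=1}\EE\big[\EE[f(X_u)\mid X_W,Y]^2\big].
\]
Then $I_2(X_u;X_W\mid Y)\le(k-1)M(u,W)$ by Proposition~\ref{prop:path}.

\paragraph{The loss at the vertices}
On a path $P$ from $u$ to $v$ with isotropic channels, the same proposition gives
\begin{equation}\label{eq:path}
I_2(X_u;X_v\mid Y_{E(P)})=(k-1)\prod_{e\in E(P)}\lambda_e=\frac{\prod_{e\in E(P)}\chi_e}{(k-1)^{|E(P)|-1}}.
\end{equation}
For $k=2$ this is the multiplicativity on which \cite{AB19} is built. For larger $k$, every interior vertex costs an additional factor $k-1$. Other edges at a vertex can undo this loss, since they may narrow its label down to a few candidates. This raises the question of the present note: \emph{in an arbitrary graph, how much information must reach a vertex before the loss disappears?}

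\subsection{Main results}

Let $\cP_G(u,W)$ be the set of self-avoiding paths that start at $u$ and stop on first reaching $W$. Our first result says that the loss persists on every graph, up to a local correction that does not involve $k$.

\begin{theorem}\label{thm:sub}
For every $R$ there is a constant $C$ such that, for every finite group, every finite graph and all $R$-bounded channels,
\[
M(u,W)\le\sum_{P\in\cP_G(u,W)}\ \prod_{e\in E(P)}\lambda_e\prod_{v\in V(P)\setminus W}Ce^{C\chi(v)}.
\]
In particular, if the channels are also isotropic and $v_P$ denotes the last vertex of $P$, then
\[
I_2(X_u;X_W\mid Y)\le\sum_{P\in\cP_G(u,W)}I_2(X_u;X_{v_P}\mid Y_{E(P)})\prod_{v\in V(P)\setminus W}Ce^{C\chi(v)}.
\]
\end{theorem}

No symmetry is assumed here. The correction has to grow exponentially in $\chi(v)$, as we show in Section~\ref{sec:trees}. For isotropic channels and large $k$, the theorem gives exponential decay as long as $\chi(v)$ is at most a small multiple of $\log k$. For symmetric channels we can find the right multiple, and it is expressed through the Shannon information.

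\begin{theorem}\label{thm:sharp}
For every $R$ and $\delta\in(0,1)$ there are $c>0$ and $\Lambda_0\in(0,1)$ with the following property. Consider any finite group and any finite graph with $R$-bounded symmetric channels. If $0<\Lambda\le\Lambda_0$ and
\[
\lambda(v)\le\Lambda,\qquad \iota(v)\le(1-\delta)\log(1/\Lambda)\qquad\text{for all }v\notin W,
\]
then $M(u,W)\le\Lambda^{c\dist(u,W)}$.
\end{theorem}

\begin{corollary}\label{cor:logk}
For every $R$ and $\delta\in(0,1)$ there are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$. On any finite graph with $R$-bounded, symmetric, isotropic channels, if $\iota(v)\le(1-\delta)\log k$ for all $v\notin W$, then $M(u,W)\le k^{-c\dist(u,W)}$.
\end{corollary}

Proposition~\ref{prop:tree} shows that the corollary fails on regular trees if $1-\delta$ is replaced by $1+\delta$. So for this class of channels the answer to our question is $(1+o(1))\log k$, the entropy of one label. To first order, no arrangement of cycles allows reconstruction with less information per vertex than a tree needs.

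\subsection{Comparison to previous results}

\paragraph{Comparison to \cite{AB19,AB20}}
For $k=2$, path subadditivity holds without any correction on series-parallel graphs \cite{AB19}, and on all graphs if the channels are symmetric \cite{AB20}. Both results extend the tree inequality of Evans, Kenyon, Peres and Schulman \cite{EKPS}. Abbe and Boix-Adser\`a give a counterexample over $\mathbb Z/4\mathbb Z$ and ask for a version that is valid over groups \cite[Section 4]{AB19}. Theorem~\ref{thm:sub} supplies one for bounded channels. Its content lies in the uniformity in $k$, and it does not settle their conjecture for binary labels on general graphs.

\paragraph{Comparison to \cite{PW}}
The strongest earlier bound we know that covers all graphs and all alphabets is due to Polyanskiy and Wu. In our setting it reads as follows.

\begin{theorem}[{\cite[Theorem 2]{PW}}]\label{thm:PW}
Open each edge $e$ independently with probability $\eta_e$, the strong data-processing constant of $Q_e$. Then $I_{KL}(X_u;X_W\mid Y)$ is at most $\log k$ times the probability that an open path joins $u$ to $W$.
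\end{theorem}

For the channels of Corollary~\ref{cor:logk} one has $\eta_e\ge\iota_e/(2R)$ (Proposition~\ref{prop:param}). On a $d$-ary tree, the percolation is therefore supercritical once $d\iota_e>2R$. Corollary~\ref{cor:logk} extends the range of impossibility by a factor of order $\log k$. The gap arises because $\eta_e$ is a supremum over all input laws, including those supported on two labels. Our proof explores the graph from $W$, as in \cite{PW}, but shows that such concentrated posteriors contribute little.

\paragraph{Comparison to results on trees}
On trees the $\log k$ scale is well known. Sly \cite{Sly} located the reconstruction threshold for colourings at degree $(1+o(1))k\log k$. Gu and Polyanskiy \cite{GP} proved non-reconstruction on general trees using the data-processing constant restricted to a fixed input law, and transferred it to the sparse block model, for which see also \cite{BMNN}. These tree recursions use the conditional independence of different branches, which is unavailable here. Our results make no assumption of large girth or randomness of the graph.

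\section{Synchronization on trees and sharpness of the threshold}\label{sec:trees}

We first prove the converse to Corollary~\ref{cor:logk} by a standard recursive decoding argument. We then work out two examples. From now on $C,C',C_1$ denote constants that depend only on $R$.

\subsection{Reconstruction above $\log k$}

\begin{proposition}\label{prop:tree}
Fix $R$ and $\delta,\eps\in(0,1)$, and let $k$ be sufficiently large. Consider a complete $d$-ary tree of any depth, oriented away from the root, with the same $R$-bounded, symmetric, isotropic channel on each edge. If $d\iota_e\ge(1+\delta)\log k$, then the root label can be recovered from $Y$ and the leaf labels with error probability at most $\eps$.
\end{proposition}

\begin{proof}
Drop the subscript $e$, and put $D=d\iota$ and $\gamma=\delta/8$. We may assume that $\eps$ is small in terms of $R$ and $\delta$. Suppose inductively that each child $l$ of a vertex $j$ has an estimate $\hat X_l$, computed from its own subtree, with error probability at most $\eps$. Let $\hat X_j$ maximize
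\[
\Sigma(s)=\sum_l\log L(Y_{jl}\mid s\hat X_l^{-1}).
\]
Condition on $X_j$. The summands are then independent. By Proposition~\ref{prop:param}, a summand of $\Sigma(X_j)$ has conditional mean $\iota$ if $\hat X_l=X_l$, conditional mean at least $-C\iota$ otherwise, and second moment at most $C\iota$. For small $\eps$, Chebyshev's inequality gives $\Sigma(X_j)>(1-\gamma)D$ except with probability $C'/(\gamma^2D)$.

If $s\ne X_j$, then $s\hat X_l^{-1}=X_jX_l^{-1}$ requires $\hat X_l\ne X_l$. Isotropy and $\chi\le2R\iota$ thus give
\[
\EE e^{\Sigma(s)}=\prod_l\EE\big[1+K(X_jX_l^{-1},s\hat X_l^{-1})\big]\le(1+\eps\chi)^d\le e^{\gamma D}.
\]
So some wrong label scores above $(1-\gamma)D$ with probability at most $ke^{-(1-2\gamma)D}\le k^{-\delta/2}$. For large $k$ the two error probabilities sum to at most $\eps$.
\end{proof}

Take the least $d$ with $d\iota_e\ge\frac32\log k$. Since $\iota_e\le\log R$, we have $\chi(v)=O(\log k)$ and $d\lambda_e=O((\log k)/k)$. Yet $M(u,W)$ stays bounded away from zero as the depth grows. Any valid vertex factor in Theorem~\ref{thm:sub} must then be at least of order $k/\log k$, which is exponential in $\chi(v)$.

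\subsection{Potts and Gaussian channels}

Consider the Potts channel with $\theta=r/k$, where $r>0$ is fixed and $k\ge2r$. It is $\max(2,1+r)$-bounded, and $k\iota_e\to(1+r)\log(1+r)-r$ as $k\to\infty$. The least maximum degree that permits reconstruction at arbitrarily large distances is therefore
\[
(1+o(1))\,\frac{k\log k}{(1+r)\log(1+r)-r}.
\]
Theorem~\ref{thm:PW} gives a lower bound of order at most $k$, and the Kesten--Stigum degree is $k^2/r^2$.

Gaussian observations are not bounded, but they are limits of bounded ones.

\begin{corollary}
Suppose that $Y_e\in\mathbb R^\Gamma$ equals $\sqrt{s_e}$ times the indicator vector of $X_iX_j^{-1}$, plus standard Gaussian noise. For each $\delta\in(0,1)$ there are $c>0$ and $k_0$ such that, on any finite graph, if $k\ge k_0$ and $\sum_{e\ni v}s_e\le(2-\delta)\log k$ for all $v\notin W$, then $M(u,W)\le k^{-c\dist(u,W)}$.
\end{corollary}

\begin{proof}
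Replace $e$ by $n$ parallel edges. Each outputs independent signs indexed by $\Gamma$, with mean $\sqrt{s_e/n}$ at the input and mean zero elsewhere. For large $n$ these channels are $2$-bounded, symmetric and isotropic, and their Shannon informations sum to $s_e(1-1/k)/2+o(1)$. So Corollary~\ref{cor:logk} applies with $\delta/2$.

Given $X$, the normalized sums of the outputs converge in law to the Gaussian observations. The second moment of a conditional expectation of $f$ is the supremum of $2\EE[fh]-\EE[h^2]$ over bounded continuous functions $h$ of the data. Hence the bound passes to the limit.
\end{proof}

\section{Proofs of Theorems \ref{thm:sub} and \ref{thm:sharp}}

Both proofs have three ingredients:
\begin{enumerate}
\item[(i)] an exploration that reveals one label at a time (Lemma~\ref{lem:explore});
\item[(ii)] a bound on the gain from one edge, weighted by how concentrated the posterior at its endpoint is (Lemma~\ref{lem:edge});
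\item[(iii)] a way of removing that weight (Lemma~\ref{lem:vertex}).
\end{enumerate}
The difficulty is in (iii). A concentrated posterior is unlikely, but it could occur precisely when the vertex matters. We overcome this by giving the observer extra copies of the observations at the vertex. The original data are then a noisy version of the new data, and a hypercontractive estimate applies.

Throughout, all channels are $R$-bounded, $f$ is fixed with $\av f=0$ and $\av{f^2}=1$, and $\|\cdot\|$ is the $L^2$ norm.

\subsection{Exploration with extra copies}\label{sec:explore}

Let $N$ be either a constant positive integer or $1+\mathrm{Ber}(\beta)$, and put $\rho=\EE[1/N]$. To \emph{thicken} an edge is to observe $N$ conditionally independent outputs of its channel. The number $N$ is drawn independently for each edge and is also observed.

We represent a thickened edge by parallel edges, called its \emph{copies}, one of which is the edge itself. If $N=1+\mathrm{Ber}(\beta)$, there are two copies, and the output of the second is erased with probability $1-\beta$. Copies are $R$-bounded, and they are symmetric if the edge is. Summed over the copies, each of $\lambda,\chi,\iota$ is multiplied by $\EE N$. Let $G^+$ be $G$ with every edge thickened.

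For $H\subset E(G^+)$ and $S\subset V$, put
\[
F(H,S)=\EE[f(X_u)\mid X_S,Y_H].
\]
Call $(H,S)$ \emph{admissible} if $W\subset S$, $u\notin S$, and every edge of $H$ with no endpoint in $S$ is an edge of $G$. Given an admissible pair and a vertex $j\notin S$, we use the following notation.
\begin{itemize}
\item $H_j$ is the set of edges of $H$ at $j$, $H_0=H\setminus H_j$, and $\cO=(X_S,Y_{H_0})$.
\item $H^+$ consists of $H_0$ and all copies of those edges of $H_j$ whose other endpoint is outside $S$.
\item $g=F(H,S\cup\{j\})-F(H_0,S)$ and $g^+=F(H^+,S\cup\{j\})-F(H_0,S)$.
\end{itemize}
An edge between two revealed labels carries no further information, so $\|g\|\le\|g^+\|$ by Jensen's inequality. For an edge $e\in E(G^+)\setminus H$ joining $S$ to $j$, define its \emph{gain} as
\[
\Delta(e,H,S)=\|F(H\cup\{e\},S)-F(H,S)\|^2.
\]

\begin{lemma}\label{lem:explore}
Suppose that numbers $\omega(e,j)\ge0$ satisfy $\Delta(e,H,S)\le\omega(e,j)\|g^+\|^2$ for all such $H,S,j,e$. For $e\in E(G)$, let $\omega^+(e,j)$ be the sum of $\omega(\cdot,j)$ over the copies of $e$. Then
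\[
\|F(E,W)\|^2\le\sum_{P\in\cP_G(u,W)}\prod_{e\in E(P)}\omega^+(e,j_e),
\]
where $j_e$ is the endpoint of $e$ that comes first along $P$.
\end{lemma}

\begin{proof}
Give any path starting at $u$ the product weight in the statement. Let $B(j,S)$ be the total weight of the self-avoiding paths in $G$ from $u$ to $j$ that avoid $S$, so that $B(u,S)=1$. We prove $\|g^+\|^2\le B(j,S)$ by downward induction on $|S|$.

If $j=u$, then $F(H_0,S)=0$ and $g^+=f(X_u)$, so the claim holds. This includes the base case $S=V\setminus\{u\}$.

Otherwise put $S'=S\cup\{j\}$. Since $X_j$ is independent of $(X_u,\cO)$, we have $F(H_0,S)=F(H_0,S')$. Add the edges of $H^+\setminus H_0$ to $H_0$ one at a time. Each intermediate edge set is admissible with $S'$, and $g^+$ is the sum of the resulting martingale increments. These are orthogonal, so the hypothesis and the induction give
\[
\|g^+\|^2\le\sum_{l\notin S'}\ \sum_{e\in E(G)\text{ joining }j,l}\omega^+(e,l)B(l,S')=B(j,S).
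\]

Finally, let $E_0$ consist of the edges of $G$ with no endpoint in $W$. Multiplying all labels outside $W$ on the right by one group element preserves the joint law of $(X,Y_{E_0})$. Hence $F(E_0,W)=0$. Add the edges between $W$ and $V\setminus W$ one at a time, and bound their gains in the same way.
\end{proof}

\subsection{The gain from one edge}

Fix $H,S,j$ as above. Let $p(s)$ be $k$ times the conditional probability that $X_j=s$ given $(X_S,Y_H)$, so that $\av p=1$. For a parameter $\tau\ge1$, we measure its concentration by
\[
w_1=p(X_j)+\av{p^2},\qquad w_2=\av{p\min(1,p/\tau)}.
\]

\begin{lemma}\label{lem:edge}
For an edge $e\notin H$ joining $S$ to $j$,
\[
\Delta(e,H,S)\le2R\lambda_e\EE[w_1g^2]
\quad\text{and}\quad
\Delta(e,H,S)\le2R\big(\tau\lambda_e\EE[g^2]+\chi_e\EE[w_2g^2]\big).
\]
\end{lemma}

\begin{proof}
Condition on $(X_S,Y_H)$, regard $g$ as a function of the value $s$ of $X_j$, and put $a=g-\av{pg}$. The other endpoint of $e$ has a known label, so the input of $Q_e$ is a bijective function of $s$. Write $\ell_y(s)$ for the corresponding value of $L_e(y|\cdot)$. By Bayes' rule the conditional gain is
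\[
\sum_yq_e(y)\frac{\av{pa\ell_y}^2}{\av{p\ell_y}}\le R\,\mathcal E(pa),
\qquad\text{where}\quad
\mathcal E(\phi)=\sum_yq_e(y)\av{\phi(\ell_y-1)}^2.
\]
Here we used $\av{pa}=0$ and $\av{p\ell_y}\ge1/R$. Up to relabelling, $\mathcal E$ is the quadratic form of $K_e$. It therefore satisfies $\mathcal E(\phi)\le\lambda_e\av{\phi^2}$ and $\mathcal E(\phi)\le\chi_e\av{|\phi|}^2$.

For the first bound, note that
\[
\av{p^2a^2}\le2\av{p^2g^2}+2\av{p^2}\av{pg^2}=2\EE[w_1g^2\mid X_S,Y_H].
\]
For the second, split $pa$ according to whether $p\le\tau$. By Cauchy--Schwarz,
\[
\mathcal E(pa)\le2\lambda_e\av{p^2a^2\one_{p\le\tau}}+2\chi_e\av{p|a|\one_{p>\tau}}^2\le2(\tau\lambda_e+\chi_ew_2)\av{pa^2}.
\]
Now use $\av{pa^2}\le\av{pg^2}$ and take expectations.
\end{proof}

We will need an explicit formula for $p$. Let $x$ denote a labelling of $V\setminus\{j\}$, and let $\nu$ be the conditional law of this labelling given $\cO$. Let $L(s,x)$ be the product over $e\in H_j$ of $L_e(Y_e|\cdot)$, evaluated at the inputs determined by $X_j=s$ and $x$. Since $X_j$ is uniform and independent of $\cO$ and the other labels,
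\begin{equation}\label{eq:posterior}
p(s)=\frac{Z(s)}{\av Z},\qquad Z(s)=\sum_x\nu(x)L(s,x).
\end{equation}
Call a positive function \emph{$A$-stable} if changing one coordinate multiplies it by at most $A$. Changing one observation in $Y_{H_j}$ multiplies each $Z(s)$ by a factor in $[R^{-2},R^2]$. Thus $w_1$ and $w_2$ are $A$-stable functions of $Y_{H_j}$ with $A=R^8$. We fix this value of $A$.

\subsection{Removing the weight at one vertex}

\begin{lemma}\label{lem:vertex}
Let $w$ be a positive function of $(\cO,X_j,Y_{H_j})$ that is $A$-stable in $Y_{H_j}$. Suppose that $\EE[w^2\mid X,\cO]\le\eps^2$ almost surely. Then $\EE[wg^2]\le\kappa\|g^+\|^2$, where we may take
\begin{enumerate}
\item[(a)] $\kappa=\eps$, if $\rho\le1/(2+A)$;
\item[(b)] $\kappa=\eps^{1/2}+\eps^{b}$ with $b=\dfrac{\log(1/\rho)}{2\log(2+A)}$, if $w\le1$ and $\eps\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate thickened observations $Y^+$ for all edges of $H_j$. Realize $Y_{H_j}$ by picking, independently for each edge, one of its $N$ outputs uniformly at random. This gives $(X,Y_H)$ the correct law.

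Put $\xi=f(X_u)-F(H_0,S)$, so that $g=\EE[\xi\mid\cO,X_j,Y_{H_j}]$. The edges from $j$ to $S$ are uninformative once $X_j$ is known. Hence $\EE[\xi\mid\cO,X_j,Y^+]$ has the law of $g^+$.

Let $h=wg$, and let $\bar h$ be its average over the random picks. This is a function of $(\cO,X_j,Y^+)$, so
\begin{equation}\label{eq:duality}
\EE[wg^2]=\EE[h\xi]=\EE[\bar h\xi]\le\|\bar h\|\,\|g^+\|.
\end{equation}

Now condition on $(X,\cO)$. The coordinates of $Y_{H_j}$ become independent. On each edge, two independent rounds of picks select the same output with probability $\rho$, and select independent outputs otherwise. So, with the noise operator $T_\rho$ of Appendix~\ref{app:product},
\[
\EE[\bar h^2\mid X,\cO]=\EE[h\,T_\rho h\mid X,\cO]=\EE[(T_{\sqrt\rho}\,h)^2\mid X,\cO].
\]
By Corollary~\ref{cor:product}, the operator $\sqrt w\,T_{\sqrt\rho}$ has squared norm at most $\kappa$. The same holds for its adjoint $T_{\sqrt\rho}\sqrt w$. Applying the adjoint to $\sqrt w\,g$ and taking expectations gives $\|\bar h\|^2\le\kappa\EE[wg^2]$. Substitute this into \eqref{eq:duality}.
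\end{proof}

It remains to bound the weights conditionally on $(X,\cO)$. These bounds must hold for every true labelling, including labellings that are very unlikely under $\nu$.

\subsection{Proof of Theorem \ref{thm:sub}}

Take $N=n:=\lceil2+A\rceil$. By \eqref{eq:posterior} and Jensen's inequality,
\[
2p(s)^4\le Z(s)^8+\av Z^{-8}\le\sum_x\nu(x)\big(L(s,x)^8+\av{L(\cdot,x)^{-8}}\big).
\]
Given $(X,\cO)$, the factors of $L(s,x)$ are independent. Proposition~\ref{prop:param}(i) then gives, for all $s$ and $x$,
\[
\EE[L(s,x)^{\pm8}\mid X,\cO]\le\prod_{e\in H_j}(1+C_1\chi_e)\le e^{C_1n\chi(j)}.
\]
The same bound follows for $\EE[p(s)^4\mid X,\cO]$. Since $w_1^2\le2p(X_j)^2+2\av{p^4}$, we get
\[
\EE[w_1^2\mid X,\cO]\le4e^{C_1n\chi(j)}.
\]
By Lemma~\ref{lem:edge} and Lemma~\ref{lem:vertex}(a), the hypothesis of Lemma~\ref{lem:explore} holds with
\[
\omega(e,j)=4R\lambda_ee^{C_1n\chi(j)/2},\qquad\omega^+(e,j)=n\,\omega(e,j).
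\]
Along a path in $\cP_G(u,W)$, the map $e\mapsto j_e$ is a bijection from the edges to the vertices outside $W$. This proves the first inequality. The second follows from Proposition~\ref{prop:path}. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Take $N=1+\mathrm{Ber}(\delta/2)$, so that $\rho=1-\delta/4$. Put
\[
t=\log(1/\Lambda),\qquad\gamma=\delta/8,\qquad\sigma=e^{(1-3\gamma)t},\qquad\tau=e^{(1-2\gamma)t}.
\]
The positive constants $c_1,c_2,c_3$ below depend only on $R$ and $\delta$. We take $t$ large in terms of $R$ and $\delta$.

Fix an admissible pair, a vertex $j\notin S$, and the value of $\cO$. The set $H_j$ lies in the star of $j$ in $G^+$. The hypotheses and Proposition~\ref{prop:param}(ii) therefore give
\begin{equation}\label{eq:loads}
\sum_{e\in H_j}\lambda_e\le2\Lambda,\qquad\sum_{e\in H_j}\iota_e\le(1-4\gamma)t,\qquad\sum_{e\in H_j}\chi_e\le2Rt.
\end{equation}
Let $q$ be the product of the laws $q_e$ over $e\in H_j$. Given the labelling $(s,x)$, the observations $Y_{H_j}$ have law $P_{s,x}=L(s,x)\,q$. Let $P_x$ be the average of $P_{s,x}$ over $s$.

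\smallskip
\emph{(Step 1) The likelihood rarely exceeds $\sigma$.}
For $\alpha\in(0,1]$, Markov's inequality, Proposition~\ref{prop:param}(ii) and \eqref{eq:loads} give
\[
P_{s,x}\big(L(s,x)>\sigma\big)\le\sigma^{-\alpha}\prod_{e\in H_j}(1+\alpha\iota_e+C\alpha^2\chi_e)\le\exp\big((-\alpha\gamma+2RC\alpha^2)t\big).
\]
For a suitable $\alpha$ this is at most $\eps_1:=e^{-c_1t}$.

\smallskip
\emph{(Step 2) The law $P_x$ barely depends on $x$.}
This is a soft-covering argument in the manner of \cite{Wyner,HV}. Fix $x$, and put
\[
\tilde L(s)=L(s,x)\one\{L(s,x)\le\sigma\},\qquad D=\av{L(\cdot,x)},\qquad\tilde D=\av{\tilde L}.
\]
Then $D$ is the density of $P_x$ with respect to $q$, and $0\le\EE_q[D-\tilde D]\le\eps_1$ by Step 1.

Let $K(s,s')$ be the sum over $e\in H_j$ of $K_e$, evaluated at the two inputs determined by $(s,x)$ and $(s',x)$. This kernel is positive semidefinite and has average zero. By \eqref{eq:loads}, its top eigenvalue is at most $2\Lambda$ and its trace is at most $2Rt$. The average of $K^2$ is the sum of the squared eigenvalues, so it is at most $4R\Lambda t$. Moreover,
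\[
\EE_q[\tilde L(s)\tilde L(s')]\le\min\big(\sigma,e^{K(s,s')}\big)\le1+K(s,s')+\sigma K(s,s')^2.
\]
The last step uses $e^K\le1+K+K^2$ when $K\le1$, and $\sigma\le\sigma K^2$ otherwise. Averaging over $s,s'$ gives $\EE_q[\tilde D^2]\le1+4Rte^{-3\gamma t}$. Since $\EE_q\tilde D\ge1-\eps_1$, we conclude that
\[
\EE_q|D-1|\le\eps_2:=\eps_1+\big(4Rte^{-3\gamma t}+2\eps_1\big)^{1/2}.
\]
In particular, any two of the laws $P_x$ are within $\eps_2$ in total variation.

\smallskip
\emph{(Step 3) The weight is small under every labelling.}
First average over $x\sim\nu$. By \eqref{eq:posterior}, Step 1 and $\av p=1$,
\begin{align*}
\sum_x\nu(x)\EE_{P_x}[w_2]&=\EE_q\big[\av Zw_2\big]\\
&=\sum_x\nu(x)\,\EE_q\av{L(\cdot,x)\min(1,p/\tau)}\le\eps_1+\sigma/\tau.
\end{align*}
As $0\le w_2\le1$, Step 2 gives $\EE_{P_x}[w_2]\le\eps_1+\eps_2+e^{-\gamma t}$ for every $x$.

Next let $a\in\Gamma$. Replacing $s$ by $as$ multiplies the input of each edge in $H_j$ either on the left by $a$ or on the right by $a^{-1}$. By symmetry, there is a coordinatewise permutation of $Y_{H_j}$ that preserves $q$ and carries $P_{s,x}$ to $P_{as,x}$ for all $s$ and $x$. It translates the function $p$ by $a$, and so leaves $w_2$ unchanged. Hence $\EE_{P_{s,x}}[w_2]$ does not depend on $s$, and equals $\EE_{P_x}[w_2]$. It follows that
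\[
\EE[w_2^2\mid X,\cO]\le\EE[w_2\mid X,\cO]\le e^{-2c_2t}.
\]

\smallskip
\emph{(Step 4) Summation over paths.}
Lemma~\ref{lem:vertex}(b) gives $\EE[w_2g^2]\le e^{-c_3t}\|g^+\|^2$. By Lemma~\ref{lem:edge} and $\|g\|\le\|g^+\|$, the hypothesis of Lemma~\ref{lem:explore} holds with
\[
\omega(e,j)=2R(\tau\lambda_e+e^{-c_3t}\chi_e).
\]
For each $j\notin W$ and a suitable $c=c(R,\delta)>0$,
\[
\sum_{e\ni j}\omega^+(e,j)\le4R\big(e^{-2\gamma t}+2Rte^{-c_3t}\big)\le\tfrac12\Lambda^c.
\]
The paths of length $m$ thus contribute at most $(\Lambda^c/2)^m$. Summing over $m\ge\dist(u,W)\ge1$ completes the proof. \qed

\begin{proof}[Proof (of Corollary \ref{cor:logk})]
Put $\Lambda=k^{-(1-\delta/2)}$. For large $k$,
\[
\lambda(v)=\frac{\chi(v)}{k-1}\le\frac{2R\log k}{k-1}\le\Lambda,
\qquad
\iota(v)\le(1-\delta/2)^2\log k=(1-\delta/2)\log(1/\Lambda).
\]
Apply Theorem~\ref{thm:sharp} with $\delta/2$.
\end{proof}

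\section{Future directions}

\paragraph{Unbounded channels}
Boundedness is used in the edge estimate, in the moment estimates and in the stability of the weights. It excludes hard constraints, and it excludes Potts channels with $k\theta\to\infty$. We do not know whether Corollary~\ref{cor:logk} holds for all Potts channels with $k_0$ independent of $\theta$.

\paragraph{Block models on general graphs}
Abbe and Boix-Adser\`a suggest that subadditivity over groups might recover the scaling of the threshold in the $k$-community block model. Our results give the $\log k$ scale for symmetric channels, but not for the block model itself. Its channel depends only on whether $X_i=X_j$, and is not symmetric. Theorem~\ref{thm:sub} applies when the ratio of the two edge probabilities is bounded in the sparse regime, but $\chi_e$ then exceeds $I_2(X_i;X_j\mid Y_e)$ by a factor of order $k$. Removing this factor would require control of the labellings in which many neighbours of a vertex share its label.

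\paragraph{Two-point thresholds}
Proposition~\ref{prop:tree} reveals the labels of a whole boundary. When $W$ is a single distant vertex and all vertices obey the bound on $\iota(v)$, the best constant in front of $\log k$ may be larger than $1$.

\appendix

\section{Properties of the channel parameters}

\begin{proposition}\label{prop:path}
In every model, $I_2(X_u;X_W\mid Y)\le(k-1)M(u,W)$. On a path with isotropic channels, \eqref{eq:path} holds.
\end{proposition}

\begin{proof}
By invariance under right multiplication, $X_u$ is uniform given $Y$. Let $p$ be its density given $(X_W,Y)$ with respect to the uniform law. Then $I_2(X_u;X_W\mid Y)=\EE\av{(p-1)^2}$. Expanding $p-1$ in an orthonormal basis of the $k-1$ dimensional space of mean-zero functions gives the first claim.

On a path, the inputs of the edges are independent and uniform. The posterior density of $X_uX_v^{-1}$ is thus the convolution of the independent densities $L_e(Y_e|\cdot)$, with the argument inverted on backward edges. For a fixed density $\phi$, isotropy gives
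\[
\EE\av{(L_e(Y_e|\cdot)*\phi-1)^2}=\lambda_e\av{(\phi-1)^2}.
\]
Iterate, starting from the point mass at the identity, for which $\av{(\phi-1)^2}=k-1$.
\end{proof}

\begin{proposition}\label{prop:param}
Consider an $R$-bounded channel, and omit the subscript $e$. For two inputs $z,z'$, put $a=L(\cdot|z)$ and $b=L(\cdot|z')$.
\begin{enumerate}
\item[(i)] $\EE_q[ab^{\pm8}]\le1+C\chi$, \ $\EE_q[a\log b]\ge-C\chi$, \ and \ $\EE_q[a(\log b)^2]\le C\chi$.
\item[(ii)] If the channel is symmetric, then $\EE_q[a\log a]=\iota$ and $\iota\le\chi\le2R\iota$. Also, $\EE_q[a^{1+\alpha}]\le1+\alpha\iota+C\alpha^2\chi$ for $\alpha\in[0,1]$.
\item[(iii)] If the channel is isotropic, then $\eta\ge\chi/(2R)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (i), expand each integrand about $(a,b)=(1,1)$ on $[1/R,R]^2$. The linear terms have mean zero. The remainders are at most a constant times $(a-1)^2+(b-1)^2$, whose mean is at most $2\chi$.

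For (ii), symmetry makes the law of $a$ under $q$ independent of $z$. So $\EE_q[a\log a]=\iota$ and $\EE_q[(a-1)^2]=\chi$. The comparison follows from
\[
\frac{(a-1)^2}{2R}\le a\log a-a+1\le(a-1)^2\qquad(0<a\le R).
\]
The last bound follows from $a^\alpha\le1+\alpha\log a+C'\alpha^2(\log a)^2$ and (i).

For (iii), recall that $\eta$ dominates the squared maximal correlation under every input law. Choosing the uniform law on two distinct inputs $z,z'$ gives
\[
\eta\ge\EE_q\frac{(a-b)^2}{2(a+b)}\ge\frac{2k\lambda}{4R}\ge\frac{\chi}{2R}.\qedhere
\]
\end{proof}

\section{A weighted inequality on product spaces}\label{app:product}

Let $Y_1,\dots,Y_m$ be independent and finitely valued. Every function $\phi$ of these variables has an orthogonal (Efron--Stein) decomposition $\phi=\sum_{I\subset[m]}\phi_I$. Here $\phi_I$ depends only on $Y_I$ and has mean zero in each of these coordinates \cite[Chapter 8]{OD}. The noise operator $T_\rho$ keeps each coordinate with probability $\rho$ and resamples it otherwise. It multiplies $\phi_I$ by $\rho^{|I|}$.

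The next lemma is an elementary weighted relative of the hypercontractive inequality for global functions of Keevash, Lifshitz, Long and Minzer \cite{KLLM}. As in their work, the constants do not depend on the smallest atom of the coordinates. This is what lets us handle arbitrary output alphabets and rare observations.

\begin{lemma}\label{lem:product}
If $w$ is $A$-stable, then $\EE[w\phi^2]\le\|w\|\sum_I(2+A)^{|I|}\|\phi_I\|^2$ for every $\phi$.
\end{lemma}

\begin{proof}
Write $\phi^2=\sum_U\Phi_U$, where $\Phi_U=\sum_{I\cap J=U}\phi_I\phi_J$ is a sum over ordered pairs. Fix $U$ and condition on $Y_U$. A term $\phi_I\phi_J$ then depends only on the coordinates in $I\triangle J$, and has mean zero in each of them. Terms with different symmetric differences are therefore orthogonal.

At most $2^{|I\triangle J|}$ terms share a given symmetric difference, and the two factors of each term are conditionally independent. By Cauchy--Schwarz,
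\begin{align*}
\EE[\Phi_U^2\mid Y_U]&\le\sum_{I\cap J=U}2^{|I\setminus U|+|J\setminus U|}\,\EE[\phi_I^2\mid Y_U]\,\EE[\phi_J^2\mid Y_U]\\
&\le\Big(\sum_{I\supset U}2^{|I\setminus U|}\,\EE[\phi_I^2\mid Y_U]\Big)^2.
\end{align*}
Stability gives $\EE[w^2\mid Y_U]\le A^{2|U|}\|w\|^2$. A second application of Cauchy--Schwarz, conditionally on $Y_U$, yields
\[
\EE[w\Phi_U]\le\|w\|A^{|U|}\sum_{I\supset U}2^{|I\setminus U|}\|\phi_I\|^2.
\]
Sum over $U$ and use the binomial theorem.
\end{proof}

\begin{corollary}\label{cor:product}
Let $w$ be $A$-stable with $\|w\|\le\eps$. Then $\|\sqrt w\,T_{\sqrt\rho}\,\phi\|^2\le\kappa\|\phi\|^2$ for every $\phi$, with $\kappa$ as in case (a) or (b) of Lemma~\ref{lem:vertex}.
\end{corollary}

\begin{proof}
Case (a) is Lemma~\ref{lem:product} applied to $T_{\sqrt\rho}\,\phi$.

In case (b), let $d=\lfloor\log(1/\eps)/(2\log(2+A))\rfloor$. Then $\eps(2+A)^d\le\eps^{1/2}$ and $\rho^{d+1}\le\eps^b$. Split $\phi=\phi_{\le d}+\phi_{>d}$ according to the size of $I$. Lemma~\ref{lem:product} bounds the first part and $w\le1$ bounds the second, so
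\[
\|\sqrt w\,T_{\sqrt\rho}\,\phi\|\le\eps^{1/4}\|\phi_{\le d}\|+\eps^{b/2}\|\phi_{>d}\|\le(\eps^{1/2}+\eps^b)^{1/2}\|\phi\|.\qedhere
\]
\end{proof}

\end{document}
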